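\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}

\title{Critical penetration rates for traffic flows\\ with fluctuating drivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a ring-road shared by stable and unstable drivers, the equilibrium flow is known to be stable above a critical penetration rate $\tau_0$, whatever the order of the cars. This rate is set by the geometric mean of the frequency gains of the drivers, and it assumes that their behavior never varies. We determine the rate that is needed on long roads when the driver types are drawn independently and the drivers fluctuate arbitrarily little. For linearized second-order car-following models, the geometric mean must be replaced by a power mean whose order does not depend on the car-following laws. For mean-square stability under white noise, the order is $4/5$ if the noise is proportional to the acceleration and $4/3$ if it is proportional to the speed deviation. For stability under all small bounded relative errors on the acceleration, it is $1$. Strictly between $\tau_0$ and the new rate, two suitably placed fluctuating drivers destabilize the ring, and the tolerated size of the fluctuations decays as an explicit power of the number of cars. A good collaborative behavior can make $\tau_0$ arbitrarily small, but the new rates have positive lower bounds that depend only on the unstable drivers. Spacing the stable cars evenly restores $\tau_0$.
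\end{abstract}

\section{Introduction}

Dense traffic can break into stop-and-go waves without any bottleneck. The ring-road experiments \cite{Sug,Stern} showed that about twenty ordinary drivers are enough to produce such waves, and that one well-controlled vehicle can remove them. It is then natural to ask what proportion of well-behaved vehicles a long road requires.

For identical drivers, stability is decided by the gain of one transfer function, see \cite{Cui}. Mixtures were considered in \cite{Mason,Holland,Wu}. Hayat, Piccoli and Xiang \cite{HPX} proved that a mixture of stable and unstable drivers has a sharp critical penetration rate $\tau_0$, at which the geometric mean of the gains stops exceeding one. The order of the cars plays no role, because the spectrum only depends on the product of the transfer functions. This criterion, or its long-wave form, underlies recent designs of stabilizing vehicles \cite{BT,KT}.

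All this concerns drivers who apply the same law at every instant, and real drivers do not. Two questions follow.
\begin{itemize}
\item Does a rate above $\tau_0$ keep a long road stable when the drivers fluctuate, provided that they fluctuate little enough? If not, what is the correct rate?
\item Can a small minority of collaborative drivers, scattered at random, stabilize such a traffic if its behavior is good enough?
\end{itemize}
We answer both, for three kinds of fluctuations of the linearized dynamics. In each case the critical rate in the limit of vanishing fluctuations is given by a power mean of the gains, of order $4/5$, $4/3$ or $1$. For the two random models this is the threshold of mean-square stability. The new rate is at least $\tau_0$ and can be much larger: in the example of Section \ref{sec:num}, $6\%$ becomes $21\%$, $31\%$ and $25\%$ respectively. In such cases the critical rate is discontinuous at zero noise. The answer to the second question is negative, since the new rates are bounded from below independently of the collaborative behavior.

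The mechanism is the following. Without fluctuations a wave keeps its frequency, so only the product of the gains at that frequency matters. A fluctuating driver moves energy between frequencies. A perturbation can then cross a run of unstable drivers at their resonant frequency, and travel to the next run as a long wave, which no driver damps efficiently. Among $\ell$ cars in random order the best run amplifies by about $\ell^{1/\kappa}$, where $\kappa$ is a Cram\'er exponent as in \cite{Kesten}. The trip costs only a factor $\ell^{-5/4}$, $\ell^{-3/4}$ or $\ell^{-1}$, depending on the model.

It is known that heterogeneity and ordering affect the amplification of a disturbance along a platoon \cite{Monteil,MP,JA}. Here they decide whether perturbations grow exponentially in time. Mean-square stability of a single population was studied in \cite{Ngoduy,Bouadi}, with conditions that reduce to the deterministic one as the noise vanishes. The noise-induced transition of \cite{Dufour} is a nonlinear effect of additive noise. We are not aware of an earlier sharp threshold for fluctuating mixed traffic.

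Mathematically, the closest results concern random copolymers. We borrow from that field the rare-stretch strategy of Monthus and of Bodineau and Giacomin \cite{Monthus,BG}, and the fractional moment method of Toninelli \cite{Ton}. The strategy was shown to be asymptotically optimal for a reduced model in \cite{Ton,BCT}; see \cite{BGLT} for an account. The reduction of mean-square stability to a nonnegative matrix is classical \cite{HP,BF}, and our weights are built by an iteration of Rubio de Francia type \cite{RdF}.

Section \ref{sec:model} describes the model and Section \ref{sec:main} states the results. Section \ref{sec:analysis} gives stability and instability criteria for a fixed order of the cars. They are applied to two populations in Section \ref{sec:two}. Section \ref{sec:multi} treats several populations and collaborative driving, and Section \ref{sec:num} gives an example.

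\section{Fluctuating traffic on a ring-road}\label{sec:model}

Consider $n$ cars indexed by $j\in\mathbb Z/n\mathbb Z$, where car $j$ follows car $j+1$. Their headways and velocities satisfy
\begin{equation}\label{eq:nl}
\dot h_j=v_{j+1}-v_j,\qquad \dot v_j=f_j(h_j,\dot h_j,v_j).
\end{equation}
Car $j$ has a type $\sigma_j\in\{1,\dots,m\}$, and $f_j=f^{(\sigma_j)}$ is of class $C^2$. For every quantity attached to a type, a subscript $j$ stands for the superscript $(\sigma_j)$. As in \cite{HPX}, we fix a speed $\bar v$ and headways with $f^{(\sigma)}(\bar h^{(\sigma)},0,\bar v)=0$, and the road has length $\sum_j\bar h_j$. For each type we set, at this equilibrium,
\[
(\alpha,\beta,\gamma)=(\partial_hf,\ \partial_{\dot h}f-\partial_vf,\ \partial_{\dot h}f),\qquad \Delta=\beta^2-\gamma^2-2\alpha,
\]
and we assume throughout that $\alpha>0$ and $\beta>\gamma>0$. The transfer function of a type is
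\begin{equation}\label{eq:F}
F(s)=\frac{\gamma s+\alpha}{P(s)},\quad P(s)=s^2+\beta s+\alpha,\quad
|F(i\omega)|^{-2}=1+\frac{\omega^2(\omega^2+\Delta)}{\alpha^2+\gamma^2\omega^2}.
\end{equation}
A type is called stable if $\Delta>0$ and unstable if $\Delta<0$.

The deviations $y_j=h_j-\bar h_j$ and $u_j=v_j-\bar v$ form a vector $z$ in $\mathcal H=\{(y,u)\in\mathbb R^{2n}:\sum_jy_j=0\}$. The linearization of \eqref{eq:nl} is
\[
\dot y_j=u_{j+1}-u_j,\qquad \dot u_j=a_j(z):=\alpha_jy_j-\beta_ju_j+\gamma_ju_{j+1},
\]
which we write $\dot z=Mz$. Let $e_j\in\mathcal H$ be the unit vector of the coordinate $u_j$, and let $W_j$ be independent Brownian motions. Stochastic equations are understood in the sense of It\^o. We consider three cases.

\begin{itemize}
\item \emph{Acceleration noise.} Each driver realizes the intended acceleration with a random relative error: $dv_j=f_j\,(dt+\eps_j\,dW_j)$. The linearization is
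\begin{equation}\tag{AN}\label{AN}
dz=Mz\,dt+\sum_j\eps_j\,a_j(z)\,e_j\,dW_j .
\end{equation}
\item \emph{Speed noise.} The linear stochastic model of \cite{Ngoduy,Bouadi}, written for several populations, is
\begin{equation}\tag{SN}\label{SN}
dz=Mz\,dt+\sum_j\eps_j\,u_j\,e_j\,dW_j .
\end{equation}
\item \emph{Bounded fluctuations.} The relative errors are arbitrary small measurable functions: $\dot v_j=(1+\xi_j(t))f_j$. The linearization is
\begin{equation}\tag{BF}\label{BF}
\dot z=Mz+\sum_j\xi_j(t)\,a_j(z)\,e_j .
\end{equation}
\end{itemize}

Unless stated otherwise, the types are drawn once, independently, with positive probabilities $\pi_1,\dots,\pi_m$. The symbols $\PP,\EE$ refer to this draw, and \emph{with high probability} means with $\PP$-probability tending to $1$ as $n\to\infty$. The symbols $\mathbb P,\mathbb E$ refer to the noise, for a given order of the cars.

\section{Main results}\label{sec:main}

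In this section there are two populations, with $\Delta^{(1)}>0>\Delta^{(2)}$, and $\tau=\pi_1$ is the penetration rate. Let $\tau_0\in(0,1)$ be the smallest $\tau$ such that $|F^{(1)}(i\omega)|^\tau|F^{(2)}(i\omega)|^{1-\tau}\le1$ for all real $\omega$.

\begin{thm}[\cite{HPX}, no fluctuations]
If the proportion of cars of type $1$ exceeds $\tau_0$, the equilibrium flow is locally exponentially stable for every order of the cars. For a fixed proportion below $\tau_0$, it is unstable when $n$ is large.
\end{thm}

For $p>0$ define
\begin{equation}\label{eq:kappa}
\phi_p(\omega)=\sum_\sigma\pi_\sigma|F^{(\sigma)}(i\omega)|^p,\qquad
\kappa=\sup\{p>0:\ \phi_p\le1\text{ on }\mathbb R\}.
\end{equation}
The smallest $\tau$ for which $\phi_p\le1$ is
\begin{equation}\label{eq:taup}
\tau_p=\sup_{0<\omega^2<-\Delta^{(2)}}\ \frac{|F^{(2)}(i\omega)|^p-1}{|F^{(2)}(i\omega)|^p-|F^{(1)}(i\omega)|^p}<1.
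\end{equation}
By the inequality between power means, $\tau_p$ is nondecreasing in $p\ge0$. We set
\[
p_*=\tfrac45\ \text{ for \eqref{AN}},\qquad p_*=\tfrac43\ \text{ for \eqref{SN}},\qquad p_*=1\ \text{ for \eqref{BF}}.
\]

\begin{thm}[Random fluctuations]\label{th:noise}
Consider \eqref{AN} or \eqref{SN}, and let $\tau_0<\tau<1$.
\begin{itemize}
\item[(1)] If $\tau>\tau_{p_*}$, there is $\eps_0>0$, independent of $n$, such that with high probability the system is exponentially stable, in mean square and almost surely, for all intensities $\eps_j\in[0,\eps_0]$.
\item[(2)] If $\tau<\tau_{p_*}$, then for every sufficiently small $\eps>0$ there is $\lambda_\eps>0$, independent of $n$, with the following property. With high probability there is a set $S$ of at most $\eps n$ cars, depending on the order, such that for $z(0)$ outside a proper subspace of $\mathcal H$:
\begin{itemize}
\item[(a)] if $\eps_j=\eps$ for all $j$, then $\liminf_{t\to\infty}t^{-1}\log\mathbb E|z(t)|\ge\lambda_\eps$;
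\item[(b)] if $\eps_j=\eps$ on $S$ and $\eps_j=0$ elsewhere, then $\liminf_{t\to\infty}t^{-1}\log|z(t)|\ge\lambda_\eps$ almost surely.
\end{itemize}
\end{itemize}
\end{thm}

The growth in (a) can be seen on a single trajectory, through time averages.

\begin{cor}\label{cor:avg}
In the situation of Theorem \ref{th:noise}(2)(a), add to the equation a term $\eps'\sum_je_j\,dW_j'$, with $\eps'>0$ and new independent Brownian motions. Then $t^{-1}\int_0^t|z|^2\to\infty$ almost surely.
\end{cor}

\begin{thm}[Bounded fluctuations]\label{th:bounded}
Consider \eqref{BF}, and let $\tau_0<\tau<1$.
\begin{itemize}
\item[(1)] If $\tau>\tau_1$, there is $\eps_0>0$, independent of $n$, such that with high probability the system is exponentially stable, uniformly over all measurable $\xi_j$ with $|\xi_j|\le\eps_0$.
\item[(2)] If $\tau<\tau_1$, then for every sufficiently small $\eps>0$, with high probability there are two cars $j,k$ and numbers $\Omega>0$, $\varphi$ such that the system with $\xi_k=\eps\cos\Omega t$, $\xi_j=\eps\cos(\Omega t+\varphi)$ and no other fluctuation has a Floquet multiplier of modulus larger than $1$.
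\end{itemize}
\end{thm}

By the usual linearization theorems, the equilibrium of the nonlinear system with $\dot v_j=(1+\xi_j)f_j$ is locally exponentially stable in case (1), and unstable in case (2).

Between $\tau_0$ and $\tau_{p_*}$, each given ring tolerates some fluctuations, so a small experiment may miss the instability. The next result gives the rate at which this tolerance vanishes.

\begin{thm}[Tolerance of a finite road]\label{th:size}
Consider any of the three models, and let $\tau_0<\tau<\tau_{p_*}$. Then
\[
\zeta:=\frac12\Big(\frac1\kappa-\frac1{p_*}\Big)\in(0,\infty),
\]
and for each $\delta\in(0,\zeta)$ the following holds with high probability. The stability conclusions (1) above hold with $\eps_0=n^{-\zeta-\delta}$. The instability conclusions (2) hold with $\eps=n^{-\zeta+\delta}$, a set $S$ of two cars, and a positive growth rate that depends on $n$.
\end{thm}

Finally, the loss of stability is due to the random order.

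\begin{thm}[Evenly spaced stable cars]\label{th:even}
Let $\tau_0<\tau<1$ and $D\ge1$. There is $\eps_0>0$ such that, for all large $n$, the stability conclusions (1) hold in the three models for every order in which any $\ell$ consecutive cars include at least $\tau\ell-D$ cars of type $1$.
\end{thm}

\begin{rmk}
Decay rates and neighborhoods of stability may depend on $n$. The results on noise concern the linear equations. When \emph{all} drivers are noisy we prove growth of the first moment and Corollary \ref{cor:avg}, but not positivity of the almost sure Lyapunov exponent. The case $\tau=\tau_{p_*}$ is not treated.
\end{rmk}

\section{Analysis of the system}\label{sec:analysis}

In this section the order of the cars is fixed. To treat the models together, let $o_j$ be the linear form that multiplies the fluctuation of car $j$, and define $r,q,b$ as follows, so that $p_*=q/b$:
\[
\begin{array}{c|cccc}
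 & o_j & r & q & b\\ \hline
\eqref{AN} & a_j & 2 & 2 & 5/2\\
\eqref{SN} & u_j & 1 & 2 & 3/2\\
\eqref{BF} & a_j & 2 & 1 & 1
\end{array}
\]

\subsection{Transmission between two cars}

Each $F^{(\sigma)}$ has neither zeros nor poles in $\mathbb C_+=\{\Re s\ge0\}$. Thus
\begin{equation}\label{eq:logF}
(\log F)',\ (\log F)''\text{ are bounded on }\mathbb C_+,\qquad F(0)=1,\qquad (\log F)'(0)=-T,
\end{equation}
where $T=(\beta-\gamma)/\alpha>0$. Put
\[
\psi(\omega)=\log(1+\omega^2),\qquad \varpi=\min(\psi,1),\qquad \chi^{(\sigma)}(\omega)=\frac{\log|F^{(\sigma)}(i\omega)|}{\psi(\omega)}.
\]
By \eqref{eq:F}, each $\chi$ is even and extends continuously to $[0,\infty]$, with $\chi(0)=-\Delta/(2\alpha^2)$ and $\chi(\infty)=-1/2$. If $\Delta>0$, it is negative on $[0,\infty]$. Fix $\bar\omega\ge1$ such that all $\chi^{(\sigma)}\le-1/3$ on $[\bar\omega,\infty]$.

An \emph{arc} is a set $I=[j,k)=\{j,\dots,k-1\}$ of consecutive cars. We write $\Pi_I=\prod_{j\in I}F_j$, and $\Pi$ for the product over the whole ring. Given $c_0\in(0,1/3]$, define
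\[
A_I=\sup_{\omega}|\Pi_I(i\omega)|\,e^{c_0|I|\psi(\omega)}\in[1,\infty),\qquad B_I=A_I\mathbf 1_{\{A_I>1\}} .
\]
We call $I$ \emph{regular} if $A_I=1$, that is, if $\sum_{j\in I}(\chi_j+c_0)\le0$ on $[0,\infty]$. In the rest of this section we assume that
\begin{equation}\label{eq:R}
n\text{ is large and every arc of length at least }n/2\text{ is regular.}
\end{equation}
Constants $c,C>0$ never depend on $n$ or on the order of the cars.

By \eqref{eq:R} and the maximum principle, $|\Pi|<1$ on $\mathbb C_+\setminus\{0\}$. The eigenvalues of $M$ on $\mathcal H$ are the nonzero roots of $\prod_jP_j(s)-\prod_j(\gamma_js+\alpha_j)$, see \cite[Section 4.3]{HPX}. Hence they all have negative real part.

Let $g_{jk}(t)=o_j(e^{tM}e_k)$, let $H_{jk}$ be its Laplace transform, and for $\lambda\ge0$ let
\[
G_{jk}(\lambda)=\int_0^\infty e^{-2\lambda t}g_{jk}(t)^2\,dt=\frac1{2\pi}\int_{\mathbb R}|H_{jk}(\lambda+i\omega)|^2\,d\omega .
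\]
For the initial state $e_k$, the transformed equations are $\hat u_j=F_j\hat u_{j+1}+\delta_{jk}s/P_k$ and $\hat a_j=s\hat u_j-\delta_{jk}$. Therefore
\begin{equation}\label{eq:H}
H_{jk}=\frac{s^r\,\Pi_{[j,k)}}{P_k\,(1-\Pi)}\quad(j\ne k),\qquad
H_{kk}=\frac{s^r\,\Pi}{P_k\,(1-\Pi)}+\Big(\frac{s^r}{P_k}-\mathbf 1_{\{r=2\}}\Big).
\end{equation}
All the entries of $G(\lambda)$ are positive.

\begin{lem}\label{lem:kernel}
Let $I=[j,k)$ have length $\ell\in\{1,\dots,n-1\}$.
\begin{itemize}
\item[(i)] For the noise models, $G_{jk}(0)\le CA_I^2\ell^{-b}$ and $G_{kk}(0)\le C$.
\item[(ii)] For \eqref{BF}, $|H_{kk}(i\omega)|\le C$ and
\[
|H_{jk}(i\omega)|\le C(\varpi+1/n)|\Pi_I(i\omega)|\le CA_I(\varpi+1/n)e^{-c_0\ell\varpi}.
\]
\item[(iii)] For the noise models, there is a constant $\bar\lambda$ such that all column sums of $G(\bar\lambda)$ are less than $1$. For $0\le\lambda\le\bar\lambda$ and $\omega_*>0$,
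\[
G_{jk}(\lambda)\ge c\,\ell^{-b}e^{-C\lambda\ell},\qquad
G_{jk}(\lambda)\ge c(\omega_*)\,\ell^{-1}e^{-C\lambda\ell}|\Pi_I(i\omega_*)|^2 .
\]
\item[(iv)] For all $R\ge1$ and $t\ge0$, $|g_{jk}(t)|\le CR^{1-\ell}e^{CRt}$.
\end{itemize}
\end{lem}

\begin{proof}
We have $|\omega^r/P_k(i\omega)|\le C\varpi^{r/2}$, and $|1-\Pi(i\omega)|\ge c\min(1,n\varpi)$ by \eqref{eq:R}. This gives (ii).

For (i), recall that $b=r+\frac12$. On $|\omega|\ge n^{-1/2}$ we have $|1-\Pi|\ge c$, so these frequencies contribute at most
\[
CA_I^2\int_0^{\bar\omega}\omega^{2r}e^{-c\ell\omega^2}d\omega+C\int_{\bar\omega}^\infty(1+\omega^2)^{-2\ell/3}d\omega\le CA_I^2\ell^{-b}.
\]
It remains to show that
\begin{equation}\label{eq:res}
\int_{|\omega|\le n^{-1/2}}\frac{\omega^{2r}}{|1-\Pi(i\omega)|^2}\,d\omega\le Cn^{-b}.
\end{equation}
If $r=2$, the integrand is at most $Cn^{-2}$, which suffices. If $r=1$, write $\Pi(i\omega)=|\Pi|e^{-i\vartheta(\omega)}$, where $\vartheta(0)=0$ and $cn\le\vartheta'\le Cn$ by \eqref{eq:logF}. Then $|1-\Pi|\ge c\,(n\omega^2+\operatorname{dist}(\vartheta,2\pi\mathbb Z))$. On the set $|\vartheta-2\pi\nu|\le\pi$ with $\nu\neq0$, $|\omega|$ is comparable to $|\nu|/n$. The integral over this set is thus at most
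\[
C\,\frac{\nu^2}{n^3}\int_{\mathbb R}\frac{d\vartheta}{(\nu^2/n)^2+\vartheta^2}\le Cn^{-2}.
\]
For $\nu=0$ the integrand is at most $Cn^{-2}$. Only $O(\sqrt n)$ values of $\nu$ occur, and \eqref{eq:res} follows. The same estimate applies to the first term of $H_{kk}$, and the second term is square integrable.

The norm of $M$ is bounded independently of $n$, so $\sum_jg_{jk}(t)^2\le Ce^{Ct}$. This gives $\bar\lambda$. On $\mathbb C_+$ we have $|1-\Pi|\le2$. By \eqref{eq:logF}, $|\Pi_I(\lambda+i\omega)|\ge e^{-C\lambda\ell}|\Pi_I(i\omega)|$. Moreover $|\Pi_I(i\omega)|\ge c$ on $[0,\ell^{-1/2}]$, because the $\chi^{(\sigma)}$ are bounded, and $|\Pi_I(i\omega)|\ge c|\Pi_I(i\omega_*)|$ on $[\omega_*,\omega_*+1/\ell]$. Integrating over these two intervals gives (iii).

Finally, each application of $M$ extends the support of a vector backwards by at most one car. Hence $o_j(M^\nu e_k)=0$ for $\nu<\ell-1$, and $|g_{jk}(t)|\le C\sum_{\nu\ge\ell-1}(Ct)^\nu/\nu!$. This implies (iv).
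\end{proof}

\subsection{A stability criterion}

We say that the ring has \emph{loop gain at most $K$} in the following cases. For the noise models, there is a positive vector $d$ with $G(0)d\le Kd$. For \eqref{BF}, there are positive vectors $d,d'$, independent of $\omega$, such that
\[
\sum_k|H_{jk}(i\omega)|d_k\le Kd_j,\qquad \sum_jd'_j|H_{jk}(i\omega)|\le Kd'_k
\]
for all indices and all $\omega$.

\begin{lem}\label{lem:stab}
If the loop gain is at most $K$ and $\eps_0^qK<1$, then the stability conclusions (1) of Theorems \ref{th:noise} and \ref{th:bounded} hold for this ring.
\end{lem}

\begin{proof}
For weights $w_j\ge0$ and $\lambda\ge0$, consider the quadratic form
\begin{equation}\label{eq:Q}
Q(z)=\sum_jw_j\int_0^\infty e^{-2\lambda t}\,o_j(e^{tM}z)^2\,dt .
\end{equation}
The generator $\mathcal L$ of the noise models satisfies
\begin{equation}\label{eq:LQ}
\mathcal LQ=2\lambda Q+\sum_k\big(\eps_k^2Q(e_k)-w_k\big)o_k^2,\qquad Q(e_k)=\sum_jw_jG_{jk}(\lambda).
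\end{equation}
Take $\lambda=0$ and let $w$ be a left Perron vector of $G(0)$, whose spectral radius $\spr G(0)$ is at most $K$. Then $\mathcal LQ\le-(1-\eps_0^2K)\sum_kw_ko_k^2$. The positive definite form $Q_0(z)=\int_0^\infty|e^{tM}z|^2dt$ satisfies $\mathcal LQ_0=-|z|^2+\sum_k\eps_k^2Q_0(e_k)o_k^2$. So $\mathcal L(Q+\eta Q_0)\le-\eta|z|^2$ for small $\eta>0$. Hence $e^{\eta't}(Q+\eta Q_0)(z(t))$ is a nonnegative supermartingale for some $\eta'>0$, which gives both kinds of stability.

For \eqref{BF}, put $w_j=d'_j/d_j$. By the Cauchy--Schwarz inequality (Schur's test),
\[
\sum_jw_j|(H(i\omega)x)_j|^2\le K\sum_{j,k}d'_j|H_{jk}(i\omega)|\frac{|x_k|^2}{d_k}\le K^2\sum_kw_k|x_k|^2 .
\]
Along a solution, $a_j(t)=a_j(e^{tM}z(0))+\sum_kg_{jk}*(\xi_ka_k)(t)$. By Plancherel's theorem and causality, the last term defines an operator of norm at most $\eps_0K<1$ on the $w$-weighted space $L^2(0,t)$, for every $t$. Thus the $L^2(0,\infty)$ norm of $a$, and then that of $z$, is bounded by a multiple of $|z(0)|$, uniformly in $\xi$ and in the initial time. For a system with bounded coefficients, such a bound implies uniform exponential stability \cite{Datko}.
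\end{proof}

\subsection{Almost sure growth}

Growth of the second moment does not in general imply growth of the trajectories. We show that it does when the noisy drivers are sparse and the growth is fast enough. An ordered pair $(j,k)$ of distinct cars of a set $S$ is \emph{short} if $[j,k)$ has length less than $L$. The set $S$ is \emph{$L$-sparse} if no car belongs to two short pairs. Let $G_S$ be the restriction of $G$ to $S\times S$.

\begin{lem}\label{lem:as}
For the noise models, there are constants $\bar\eps,\bar L,\bar K>0$ with the following property. Let $\eps\le\bar\eps$ and $L\ge\bar L$, and let $S$ be $L$-sparse with
\begin{equation}\label{eq:super}
\eps^2\spr G_S(2\bar K/L)\ge1 .
\end{equation}
Then conclusions (a) and (b) of Theorem \ref{th:noise} hold with the rate $\bar K/L$.
\end{lem}

\begin{proof}
We take $\bar\eps\le1$, and first let $\eps_j=\eps\mathbf 1_S(j)$. By \eqref{eq:super}, Lemma \ref{lem:kernel}(iii) and continuity, there is $\lambda\in[2\bar K/L,\bar\lambda]$ with $\eps^2\spr G_S(\lambda)=1$. Define $Q$ by \eqref{eq:Q}, where $w$ is a left Perron vector of $G_S(\lambda)$, extended by zero. Then $\eps^2Q(e_k)=w_k>0$ on $S$. By \eqref{eq:LQ},
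\[
X_t=e^{-2\lambda t}Q(z(t))
\]
is a nonnegative continuous martingale. We take $z(0)$ outside the proper subspace $\{Q=0\}$.

\emph{Step 1: there are constants $c_1,C_1$ such that $\|X_\Theta\|_2\le C_1X_0$ for $\Theta=c_1L$ and every initial state.} Here $\|\cdot\|_2$ is the norm of $L^2(\mathbb P)$. We write $o_k(t)=o_k(z(t))$, so that
\[
z(t)=e^{tM}z(0)+\eps\sum_{k\in S}\int_0^te^{(t-t')M}e_k\,o_k(t')\,dW_k(t').
\]
Apply the Burkholder--Davis--Gundy inequality in $L^4$, whose constant does not depend on the dimension, and then Minkowski's inequality. For every nonnegative quadratic form $V$ we get, with a universal $C_0$,
\begin{equation}\label{eq:BDG}
\|V(z(t))\|_2\le2V(e^{tM}z(0))+C_0\eps^2\sum_{k\in S}\int_0^tV(e^{(t-t')M}e_k)\,\|o_k(t')^2\|_2\,dt'.
\end{equation}
For $j,k\in S$ put
\begin{gather*}
x_j=\int_0^\Theta e^{-2\lambda t}\|o_j(t)^2\|_2\,dt,\qquad
x^0_j=\int_0^\infty e^{-2\lambda t}o_j(e^{tM}z(0))^2\,dt,\\
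\Gamma_{jk}=C_0\eps^2\int_0^\Theta e^{-2\lambda t}g_{jk}(t)^2\,dt .
\end{gather*}
The choice $V=o_j^2$ gives $x\le2x^0+\Gamma x$. We use the norm $|x|_w=\sum_jw_j|x_j|$. Then $|x^0|_w=X_0$, the matrix $\eps^2G_S(\lambda)$ has norm $1$, and so $\|\Gamma\|\le C_0$.

Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ contains the entries of the short pairs. Sparseness gives $(\Gamma')^2=0$. The diagonal entries of $\Gamma''$ are at most $C\eps^2$, by Lemma \ref{lem:kernel}(i). Its other entries correspond to arcs of length $\ell\ge L$. For these we compare parts (iii) and (iv) of the same lemma. Choosing first $R$ large and then $c_1$ small, we get
\[
\frac{\Gamma_{jk}}{\eps^2G_{jk}(\lambda)}\le C\,\Theta R^{2-2\ell}e^{2CR\Theta}\,\ell^be^{C\bar\lambda\ell}\le C'e^{-\ell}.
\]
Hence $\|\Gamma''\|\le C\eps^2+C'e^{-L}$, and $\|\Gamma^2\|\le1/2$ if $\bar\eps$ is small and $\bar L$ is large. From $x\le2(1+\Gamma)x^0+\Gamma^2x$ we obtain $|x|_w\le4(1+C_0)X_0$. Finally take $V=Q$ in \eqref{eq:BDG}. Since $Q(e^{tM}z)\le e^{2\lambda t}Q(z)$ and $\eps^2Q(e_k)=w_k$, we get $\|X_\Theta\|_2\le2X_0+C_0|x|_w$, as required.

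\emph{Step 2: the martingale decays slowly.} Let $t_1$ be the minimum of $\Theta$ and the first time at which $X_t=X_0/2$. By optional stopping and Step 1,
\[
X_0=\mathbb EX_{t_1}\le\tfrac12X_0+C_1X_0\,\mathbb P(t_1=\Theta)^{1/2}.
\]
So $\mathbb P(t_1=\Theta)\ge c_2:=(2C_1)^{-2}$. Restart this construction at $t_1$ to define $t_2$, and so on. By the strong Markov property, each stage has length $\Theta$ with conditional probability at least $c_2$. Thus $\liminf t_N/N\ge c_2\Theta$ almost surely, while $X_t\ge2^{-N}X_0$ on $[0,t_N]$. It follows that
\[
\liminf_{t\to\infty}\frac1t\log|z(t)|\ge\lambda-\frac{\log2}{2c_1c_2L}\quad\text{almost surely.}
\]
The constants $c_1,c_2$ do not depend on $\bar K$. Taking $\bar K=\log2/(2c_1c_2)$ proves (b).

\emph{Step 3: all drivers noisy.} Let $z$ solve the equation with $\eps_j=\eps$ for all $j$. Conditioning on $(W_k)_{k\in S}$ cancels the It\^o integrals against the other Brownian motions. So the conditional expectation $z^S(t)$ solves the equation of case (b). By Jensen's inequality $\mathbb E|z(t)|\ge\mathbb E|z^S(t)|$, and (a) follows from (b).
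\end{proof}

\subsection{Parametric resonance of two drivers}

\begin{lem}\label{lem:floquet}
Consider \eqref{BF}. There is $\bar\eps>0$ such that, given $\delta,C_1>0$, the following holds for large $n$. Let $I=[j,k)$ have length between $1$ and $C_1\log n$, and let $H_*=\sup_\omega|H_{jk}(i\omega)|$. If $\eps\le\bar\eps$ and $\eps^2H_*\ge n^{1+\delta}$, then conclusion (2) of Theorem \ref{th:bounded} holds for the cars $j,k$.
\end{lem}

\begin{proof}
Choose $\Omega>0$ and $\varphi$ such that $H_{jk}(\pm i\Omega)=H_*e^{\pm i\varphi}$. By Lemma \ref{lem:kernel}(ii), $|H_{jk}(i\omega)|\le Ce^{C\psi(\omega)\log n}$, and $|H_{jk}(i\omega)|\le C$ for $\omega\ge\bar\omega$. As $H_*\ge n$, we get $c\le\Omega\le\bar\omega$ and $H_*\le n^C$. Let $\Re s>0$ and $|s|<2n^{-1/2}$. From \eqref{eq:logF}, \eqref{eq:R} and \eqref{eq:H}, uniformly in $s$,
\begin{equation}\label{eq:side}
H_{jk}(s\pm i\Omega)=H_*e^{\pm i\varphi}(1+o(1)),\qquad \sup_{\nu\in\mathbb Z\setminus\{0\}}|H_{kj}(s+i\nu\Omega)|\le Ce^{-cn}.
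\end{equation}

We work in the space of square integrable $2\pi/\Omega$-periodic functions, and denote the mean by $\langle\cdot\rangle$. Let $\mathbf H_{jk}$ be the operator that multiplies $e^{i\nu\Omega t}$ by $H_{jk}(s+i\nu\Omega)$, and similarly for the other indices. These operators are holomorphic in $s$. By the maximum principle, $\|\mathbf H_{jk}\|\le H_*$ and $\|\mathbf H_{jj}\|+\|\mathbf H_{kk}\|\le C$. Suppose that $(Y_j,Y_k)\neq0$ solves
\begin{equation}\label{eq:Y}
Y_j=\xi_j(\mathbf H_{jj}Y_j+\mathbf H_{jk}Y_k),\qquad Y_k=\xi_k(\mathbf H_{kk}Y_k+\mathbf H_{kj}Y_j).
\end{equation}
Then $z(t)=\int_{-\infty}^te^{(t-t')M}e^{st'}(Y_j(t')e_j+Y_k(t')e_k)\,dt'$ is a nonzero complex solution of \eqref{BF}, with Floquet multiplier $e^{2\pi s/\Omega}$. So it suffices to solve \eqref{eq:Y} for one $s$.

Put $\Xi_j=(1-\xi_j\mathbf H_{jj})^{-1}\xi_j=\xi_j+O(\eps^2)$, define $\Xi_k$ likewise, and let
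\[
\mathbf U=\Xi_j\mathbf H_{jk}\Xi_k=\xi_j\mathbf H_{jk}\xi_k+O(\eps^3H_*).
\]
After eliminating $Y_k$, \eqref{eq:Y} becomes $Y_j=\mathbf U\mathbf H_{kj}Y_j$. By \eqref{eq:side}, $\mathbf H_{kj}Y=H_{kj}(s)\langle Y\rangle+\mathbf RY$ with $\|\mathbf R\|\le Ce^{-cn}$. Hence $Y_j=(1-\mathbf U\mathbf R)^{-1}\mathbf U1$ is a nonzero solution as soon as
\begin{equation}\label{eq:disp}
H_{kj}(s)\langle Y_j\rangle=1 .
\end{equation}
By \eqref{eq:side} again, $\langle Y_j\rangle=\frac12\eps^2H_*(1+O(\eps)+o(1))$.

Now take $s=in^{-1/2}+x/n$, with $\Re x>0$ and $|x|<\log^2n$. Then $ns^2\to-1$, $P_j(s)/\alpha_j\to1$ and $\Pi_I(s)\to1$, uniformly in $x$. Since $H_{kj}=s^2\Pi/(P_j\Pi_I(1-\Pi))$, equation \eqref{eq:disp} reads
\[
\Pi(s)^{-1}=1+\frac{s^2\langle Y_j\rangle}{P_j(s)\Pi_I(s)}=-R\,(1+O(\eps)+o(1)),\qquad R=\frac{\eps^2H_*}{2n\alpha_j}\in[cn^\delta,n^C].
\]
By \eqref{eq:logF}, $\Pi(s)=\Pi(in^{-1/2})e^{-\bar Tx}(1+o(1))$, where $\bar T$ is the average of $T$ over the cars. Also $c\le|\Pi(in^{-1/2})|\le1$. Let $x_0$ be a logarithm of $-R\,\Pi(in^{-1/2})$ with $|\Im x_0|\le\pi$, so that $c\log n\le\Re x_0\le C\log n$. Equation \eqref{eq:disp} becomes $e^{\bar Tx-x_0}=1+E(x)$, where $E$ is holomorphic, and $|E|\le1/2$ if $\bar\eps$ is small and $n$ is large. Since $|\log(1+E)|<1$, Rouch\'e's theorem gives a solution of $\bar Tx-x_0=\log(1+E(x))$ in the disc $|\bar Tx-x_0|<1$.
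\end{proof}

\section{Two-phase traffic in random order}\label{sec:two}

\subsection{Amplification by random arcs}

We have $\tau_0\chi^{(1)}+(1-\tau_0)\chi^{(2)}\le0$ and $\chi^{(1)}<0$ on $[0,\infty]$. Taking a convex combination, we see that for $\tau_0<\tau<1$
\begin{equation}\label{eq:hyp}
\sum_\sigma\pi_\sigma\chi^{(\sigma)}<0\ \text{ on }[0,\infty],\qquad \Delta^{(1)}>0,\qquad \min_\sigma\Delta^{(\sigma)}<0 .
\end{equation}
Consider
\[
\Phi(p,\omega)=\frac{\log\phi_p(\omega)}{p\,\psi(\omega)}=\frac1{p\psi}\log\sum_\sigma\pi_\sigma e^{p\psi\chi^{(\sigma)}} .
\]
This function lies between the smallest and the largest $\chi^{(\sigma)}(\omega)$. It extends continuously to $[0,\infty)\times[0,\infty]$, with the value $\sum_\sigma\pi_\sigma\chi^{(\sigma)}(\omega)<0$ when $p=0$ or $\omega\in\{0,\infty\}$. For fixed $\omega$ it is either constant or strictly increasing in $p$. By compactness, and because some type is unstable,
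\begin{equation}\label{eq:Phi}
0<\kappa<\infty,\qquad\text{and}\qquad p<\kappa\iff\max_\omega\Phi(p,\omega)<0 .
\end{equation}
If $\tau>\tau_p$, another convex combination shows that $\phi_p(\omega)<1$ for $\omega\neq0$, so $\kappa>p$. If $\tau<\tau_p$, then $\phi_p>1$ somewhere, so $\kappa<p$. From now on we only use \eqref{eq:hyp} and the sign of $\kappa-p_*$.

\begin{lem}\label{lem:arcs}
Let the types $(\sigma_j)_{j\in\mathbb Z}$ be independent with law $\pi$.
\begin{itemize}
\item[(i)] If $0<p<\kappa$, one can choose $c_0$ so that $\EE B_I^p\le Ce^{-c|I|}$ for every arc, and so that with positive probability all arcs $[j,k)$ with $j<0\le k$ are regular.
\item[(ii)] If $p>\kappa$, there are $\omega_*,\rho>0$ such that every sufficiently long arc satisfies
\[
\PP\big(|\Pi_I(i\omega_*)|\ge e^{\rho|I|}\big)\ge e^{-p\rho|I|}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(i) By \eqref{eq:Phi}, we can choose $c_0$ with $\Phi(p,\cdot)\le-3c_0$ and $\chi^{(1)}\le-2c_0$. Divide $[0,\bar\omega]$ into finitely many intervals, on each of which every $\chi^{(\sigma)}$ oscillates by at most $c_0$. Let $\omega_\nu>0$ be their right endpoints. If $A_I>1$, the supremum defining $A_I$ is attained in one of these intervals, at a point where $\sum_{j\in I}(\chi_j+c_0)>0$. Since $\psi$ is increasing,
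\[
B_I^p\le\sum_\nu\exp\Big(p\,\psi(\omega_\nu)\sum_{j\in I}\big(\chi_j(\omega_\nu)+2c_0\big)\Big).
\]
The expectation of the right side is at most $\sum_\nu e^{-pc_0\psi(\omega_\nu)|I|}$, which is the first claim.

In particular, an arc is irregular with probability at most $Ce^{-c|I|}$. By the Borel--Cantelli lemma, $Z_N=\sup_{k\ge N}\max_\omega\sum_{N\le j<k}(\chi_j+c_0)$ is almost surely finite. Its law does not depend on $N$, so we can fix $N$ with $\PP(Z_N\le c_0N)>0$. If $Z_N\le c_0N$ and the cars $0,\dots,N-1$ have type $1$, then all arcs $[0,k)$ are regular. This has positive probability. The same holds, independently, for the arcs $[j,0)$. A concatenation of regular arcs is regular, and the second claim follows.

(ii) Choose $\omega_*>0$ with $\phi_p(\omega_*)>1$. The convex function $p'\mapsto\phi_{p'}(\omega_*)$ starts from $1$ with negative slope. So it returns to $1$ at some $p'\in(0,p)$, with a slope $\rho'>0$. Under the tilted law $\pi_\sigma|F^{(\sigma)}(i\omega_*)|^{p'}$, the mean of $\log|F_j(i\omega_*)|$ is $\rho'$. The law of large numbers for this law gives, for $\eta>0$ and large $\ell=|I|$,
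\[
\PP\big(\big|\log|\Pi_I(i\omega_*)|-\rho'\ell\big|\le\eta\ell\big)\ge\tfrac12e^{-p'(\rho'+\eta)\ell}.
\]
Take $\rho=\rho'-\eta$ with $\eta$ small.
\end{proof}

We always take $c_0$ from (i), for some $p<\kappa$. By a union bound, \eqref{eq:R} then holds with high probability, so Section \ref{sec:analysis} applies.

\subsection{Stability}

\begin{lem}\label{lem:gain}
\begin{itemize}
\item[(i)] If $\kappa>p_*$, there is a constant $K$ such that the loop gain is at most $K$ with high probability.
\item[(ii)] If $0<p<\kappa<p_*$, the loop gain is at most $Cn^{(q/p-b)/2}\log^2n$ with high probability.
\end{itemize}
\end{lem}

\begin{proof}
(i) Fix $p$ with $p_*<p<\min(\kappa,2)$, take the corresponding $c_0$, and set $\theta=p/q$. For the noise models, let $\mathcal M$ consist of the single sequence $\mu_\ell=(1+\ell)^{-b}$, $\ell\ge0$. For \eqref{BF}, let $\mathcal M$ be the set of nonincreasing nonnegative sequences with sum at most $1$. By Lemma \ref{lem:kernel}, for $k=j+\ell$ with $0\le\ell<n$, the entry $G_{jk}(0)$, respectively $|H_{jk}(i\omega)|$, is at most
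\begin{equation}\label{eq:major}
C\big(\mu_\ell+B_{[j,k)}^q\big).
\end{equation}
Here $B_\emptyset=0$, and $\mu\in\mathcal M$ may depend on $\omega$ and $n$, but not on $j$. We construct the vector $d$. The vector $d'$ is obtained by reversing the orientation, which preserves the law of the family $(B_I)$.

\emph{Step 1: a weight on the infinite line.} Let the types $(\sigma_j)_{j\in\mathbb Z}$ be independent. For nonnegative sequences define
\[
(\mathcal Kd)_j=\sup_{\mu\in\mathcal M}\sum_{\ell\ge0}\mu_\ell\,d_{j+\ell},\qquad
(\mathcal Bd)_j=\sum_{\ell\ge1}B_{[j,j+\ell)}^q\,d_{j+\ell}.
\]
Call $d$ \emph{adapted} if $d_j$ is a fixed measurable function of $(\sigma_j,\sigma_{j+1},\dots)$. Both operators preserve this property. The quantity $\|d\|=(\EE d_0^\theta)^{\min(1,1/\theta)}$ is countably subadditive, and for adapted $d$
\begin{equation}\label{eq:KB}
\|\mathcal Kd\|+\|\mathcal Bd\|\le C\|d\| .
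\end{equation}
For $\mathcal B$, this follows from Lemma \ref{lem:arcs}(i), because $B_{[0,\ell)}$ and $d_\ell$ are independent. For $\mathcal K$ in the noise models, it follows from $\theta<1$ and $b\theta>1$. For \eqref{BF}, summation by parts shows that $(\mathcal Kd)_0=\sup_{N\ge1}N^{-1}\sum_{0\le\ell<N}d_\ell$. The bound is then Wiener's dominated ergodic theorem, which states that this maximal function of a stationary sequence is bounded in $L^\theta$ for $\theta>1$ \cite{Krengel}. This is the only place where $p>p_*$ is used.

For small $\eta>0$, iterate the monotone map $d\mapsto1+\eta(\mathcal Kd+\mathcal Bd)$, starting from $0$. By \eqref{eq:KB}, the iterates increase to an adapted sequence with
\begin{equation}\label{eq:d}
d=1+\eta(\mathcal Kd+\mathcal Bd),\qquad\|d\|\le2 .
\end{equation}

\emph{Step 2: closing the ring.} Suppose that the ring consists of the cars $x,\dots,x+n-1$ of the line, that all its arcs $[j,k)$ with $j<x\le k$ (indices modulo $n$) are regular, and that $\eta(\mathcal Kd)_x\le1$. Let $\tilde d$ be the $n$-periodic extension of $d_x,\dots,d_{x+n-1}$. For $x\le j<x+n$ and $\mu\in\mathcal M$, with $B$ computed on the ring on the left side,
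\begin{equation}\label{eq:cut}
\sum_{0\le\ell<n}\big(\mu_\ell+B^q_{[j,j+\ell)}\big)\tilde d_{j+\ell}\le(\mathcal Kd)_j+(\mathcal Bd)_j+(\mathcal Kd)_x\le\tilde d_j/\eta .
\end{equation}
Indeed, the terms with $j+\ell<x+n$ are those of the line. If $j+\ell=x+n+\nu$ with $\nu\ge0$, then $B$ vanishes, $\tilde d_{j+\ell}=d_{x+\nu}$ and $\mu_\ell\le\mu_\nu$. The last inequality comes from \eqref{eq:d}. By \eqref{eq:major}, $\tilde d$ is the required vector, with $K=C/\eta$.

\emph{Step 3: finding the cut.} Call a site $x$ of the line \emph{good} if all arcs of the line with $j<x\le k$ are regular and $\eta(\mathcal Kd)_x\le1$. The first condition has a positive probability that does not depend on $\eta$. The second fails with probability at most $C\eta^\theta$. We fix $\eta$ so that good sites have positive probability. By ergodicity, the event $E_N$ that $[N,2N)$ contains a good site satisfies $\PP(E_N)\to1$ as $N\to\infty$.

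Fix $N$. Given the ring, let $\sigma'_j=\sigma_{j\bmod n}$ for $0\le j<n+2N$, and complete $\sigma'$ with independent types elsewhere. The law of $\sigma'$ has density at most $(\min\pi)^{-2N}$ with respect to the product law, and it agrees with the product law on $(-\infty,n)$. Approximating $E_N$ by an event that depends on finitely many sites, we get $\PP(\sigma'\in E_N)\to\PP(E_N)$ as $n\to\infty$.

Let $x\in[N,2N)$ be good for $\sigma'$. The arcs of the ring with $j<x\le k$ and length at most $N$ are arcs of $\sigma'$, so they are regular. The longer ones are regular, for all $x\in[N,2N)$ at once, except with probability at most $CN\sum_{\ell>N}\ell e^{-c\ell}$. So Step 2 applies, and letting $n\to\infty$ and then $N\to\infty$ proves (i).

(ii) Now $\theta=p/q<1/b\le1$. Since $(\varpi+1/n)e^{-c_0\ell\varpi}\le C/\ell$ for $1\le\ell<n$, the bound \eqref{eq:major} holds in all three models with $(1+\ell)^{-b}$ in place of $\mu_\ell$. Write it as $C(\mathsf K+\mathsf B)_{jk}$. Put $J=n^{1/\theta-b}\ge1$, and let $\mathcal M$ consist of the sequence $J^{-1}(1+\ell)^{-b}\mathbf 1_{\{\ell<n\}}$. Its $\theta$-th powers have a bounded sum, so \eqref{eq:KB} holds uniformly in $n$.

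Repeat Steps 1--3 with $\eta=1/\log n$. In Step 3, ergodicity is now applied only to the regularity condition. The condition $\eta(\mathcal Kd)_x\le1$ holds for $\sigma'$ and all $x\in[N,2N)$ with high probability, by Markov's inequality and the density bound. From \eqref{eq:cut} we obtain a positive vector with
\[
J^{-1}\mathsf K\tilde d+\mathsf B\tilde d\le(\log n)\,\tilde d .
\]
We also have $\mathsf K^2\le C(\log n)\mathsf K$ entrywise, because $\ell_1+\ell_2\in\{\ell,\ell+n\}$ implies $\max(\ell_1,\ell_2)\ge\ell/2$. Let $d^*=\tilde d+J^{-1/2}\mathsf K\tilde d$, so that $d^*\le2J^{1/2}(\log n)\tilde d$. Then
\[
\mathsf Kd^*\le C(\log n)\mathsf K\tilde d\le CJ^{1/2}(\log n)\,d^*,\qquad
\mathsf Bd^*\le2J^{1/2}(\log^2n)\,d^* .
\]
This proves (ii).
\end{proof}

Lemmas \ref{lem:stab} and \ref{lem:gain}(i) prove part (1) of Theorems \ref{th:noise} and \ref{th:bounded}. Since $(q/p-b)/2\to q\zeta$ as $p\uparrow\kappa$, Lemmas \ref{lem:stab} and \ref{lem:gain}(ii) prove the stability part of Theorem \ref{th:size}.

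\subsection{Instability}

We now assume $\kappa<p_*$. Given $p>\kappa$, call an arc \emph{rich} if it realizes the event of Lemma \ref{lem:arcs}(ii).

\begin{proof}[Proof of Theorem \ref{th:noise}(2)]
Fix $\eps\le\bar\eps$ and $p\in(\kappa,p_*)$, so that $pb<2$. Let $\ell$ be large and $L=\ell\lceil e^{p\rho\ell}\rceil$. Place $\lfloor n/2L\rfloor$ disjoint cells of $2L$ consecutive cars on the ring, and divide the first half of each cell into arcs of length $\ell$. Independently for each cell, one of these arcs is rich with probability at least $1-1/e$. So with high probability the number $N$ of cells with a rich arc satisfies $n/N\le5L$. In each such cell choose one rich arc $[j,k)$, and put $j$ and $k$ in $S$. The set $S$ is $L$-sparse and has at most $n/L$ elements.

Going once around the ring through $S$ gives a cycle of length $2N$. It alternates between rich arcs and gaps, whose lengths $\ell_1,\dots,\ell_N$ satisfy $\prod_\nu\ell_\nu\le(n/N)^N$. The spectral radius of a nonnegative matrix is at least the geometric mean of its entries along any cycle. We use the second bound of Lemma \ref{lem:kernel}(iii) on the rich arcs, and the first on the gaps. For $\lambda=2\bar K/L$ this gives
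\[
\big(\eps^2\spr G_S(\lambda)\big)^2\ge c\,\eps^4\ell^{-1}e^{2\rho\ell}(5L)^{-b}e^{-5C\lambda L}\ge c'\eps^4\ell^{-1-b}e^{(2-pb)\rho\ell}.
\]
Fix $\ell$, depending on $\eps$ but not on $n$, so that the right side exceeds $1$ and $L\ge\max(\bar L,1/\eps,2\bar K/\bar\lambda)$. Lemma \ref{lem:as} gives the result with $\lambda_\eps=\bar K/L$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:avg}]
Let $Q$ be the form built in the proof of Lemma \ref{lem:as}. The additional noises add nonnegative terms to \eqref{eq:LQ}, so the new generator satisfies $\mathcal LQ\ge(\eps')^2\sum_jQ(e_j)>0$. Let $Q_N(z)=Q(z)\Upsilon(z/N)$, where $\Upsilon$ is smooth, compactly supported and equal to $1$ near $0$. By It\^o's formula and the strong law for martingales, almost surely $t^{-1}\int_0^t\mathcal LQ_N(z)\to0$ for all integers $N\ge1$.

Suppose that $\liminf t^{-1}\int_0^t|z|^2<\infty$ on such a trajectory. A subsequence of its occupation measures then converges to a probability measure $\mathfrak m$ with finite second moment, and $\int\mathcal LQ_N\,d\mathfrak m=0$. Since $|\mathcal LQ_N|$ is bounded by a multiple of $1+|z|^2$ uniformly in $N$, dominated convergence gives $\int\mathcal LQ\,d\mathfrak m=0$. This is a contradiction.
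\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bounded}(2) and end of the proof of Theorem \ref{th:size}]
Let $\delta\in(0,\zeta)$, and choose $\kappa<p<p'$ with $1/p'\ge1/\kappa-\delta$. Take $\ell=\lceil\log n/(p'\rho)\rceil$. The ring contains $\lfloor n/\ell\rfloor$ disjoint arcs of length $\ell$, and each is rich with probability at least $cn^{-p/p'}$. So with high probability one of them, $I=[j,k)$, satisfies
\[
|\Pi_I(i\omega_*)|\ge n^{1/\kappa-\delta}.
\]
Let $n^{-\zeta+\delta}\le\eps\le\bar\eps$. For \eqref{BF} we have $2\zeta=1/\kappa-1$, and \eqref{eq:H} gives $\eps^2H_*\ge cn^{1+\delta}$. So Lemma \ref{lem:floquet} applies, with $\delta/2$ in place of $\delta$. For the noise models we have $4\zeta=2/\kappa-b$. The set $S=\{j,k\}$ is $L$-sparse for $L=n/2$. With $\lambda=2\bar K/L$, Lemma \ref{lem:kernel}(iii) gives
\[
\big(\eps^2\spr G_S(\lambda)\big)^2\ge\eps^4G_{jk}(\lambda)G_{kj}(\lambda)\ge c\,n^{2\delta}/\log n .
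\]
So Lemma \ref{lem:as} applies for large $n$.
\end{proof}

\section{Multi-phase traffic and collaborative driving}\label{sec:multi}

For any number of populations, the role of the penetration rate is played by the exponent $\kappa$ of \eqref{eq:kappa}.

\begin{thm}\label{th:multi}
Consider $m$ populations with independently drawn types, at least one of which is unstable. Assume that the criterion without fluctuations holds strictly:
\[
\sum_\sigma\pi_\sigma\log|F^{(\sigma)}(i\omega)|<0\ \text{ for all }\omega>0,\qquad
\sum_\sigma\pi_\sigma\frac{\Delta^{(\sigma)}}{(\alpha^{(\sigma)})^2}>0 .
\]
If $\kappa>p_*$, conclusions (1) of Theorems \ref{th:noise} and \ref{th:bounded} hold. If $\kappa<p_*$, their conclusions (2) hold, and so do those of Corollary \ref{cor:avg} and Theorem \ref{th:size}.
\end{thm}

\begin{proof}
The second inequality shows that some type is stable, and we label it $1$. The assumptions are then exactly \eqref{eq:hyp}. The proofs of Section \ref{sec:two} use only \eqref{eq:hyp}, its consequence \eqref{eq:Phi}, and the sign of $\kappa-p_*$.
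\end{proof}

We return to two populations and regard the first as collaborative, with parameters that can be designed.

\begin{cor}\label{cor:floor}
Fix the unstable population and let $F_*=\sup_\omega|F^{(2)}(i\omega)|>1$. As the parameters of the stable population vary,
\[
\inf\tau_0=0,\qquad\text{whereas}\qquad \inf\tau_p=1-F_*^{-p}>0\quad\text{for every }p>0 .
\]
\end{cor}

\begin{proof}
Dropping $|F^{(1)}|^p$ in \eqref{eq:taup} gives $\tau_p\ge1-F_*^{-p}$. Now take the parameters $(\eta,1,\eta)$ for type $1$, with $\eta\to0$. Then $1/2\le\Delta^{(1)}\le1$, and \eqref{eq:F} gives $|F^{(1)}(i\omega)|^{-2}\ge1+\omega^2/(2\eta^2)$. So $\chi^{(1)}\to-\infty$ uniformly on $[0,\bar\omega]$, and $\tau_0\to0$. The same bound gives $1-|F^{(1)}|^p\ge c\min(1,\omega^2/\eta^2)$, so the quotient in \eqref{eq:taup} is at most $C\max(\omega^2,\eta^2)$. Away from $\omega=0$, this quotient converges uniformly to $1-|F^{(2)}|^{-p}$. Hence $\tau_p\to1-F_*^{-p}$.
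\end{proof}

A strongly damping vehicle has unlimited weight in a geometric mean, but limited weight in a power mean. To go below the bound of Corollary \ref{cor:floor}, one can control where the collaborative vehicles are.

\begin{proof}[Proof of Theorem \ref{th:even}]
Fix $\tau'\in(\tau_0,\tau)$. There is $c_0\in(0,1/3]$ such that $t\chi^{(1)}+(1-t)\chi^{(2)}\le-c_0$ for all $t\in[\tau',1]$. Every arc of length at least $D/(\tau-\tau')$ is then regular. So \eqref{eq:R} holds, and $A_I\le C$ for all arcs. By Lemma \ref{lem:kernel}(i)--(ii), the constant vectors $d=d'=1$ give a loop gain bounded independently of $n$. Lemma \ref{lem:stab} concludes the proof.
\end{proof}

\section{A numerical example}\label{sec:num}

The following values are evaluations of the formulas above, not simulations. For the unstable drivers we take $(\alpha,\beta,\gamma)=(0.64,\,0.68,\,0.18)$, which is close to the linearization of the unstable Bando--Follow-the-Leader population of \cite{HPX}. Then $\Delta^{(2)}=-0.85$ and $F_*\approx1.32$. For the collaborative drivers we take $(0.01,\,1,\,0.01)$, following the suggestion in \cite{HPX} that they should react weakly to the headway.
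\[
\begin{array}{l|c|c|c}
\text{Fluctuations} & p & \tau_p & \text{Infimum over all stable types}\\ \hline
\text{none} & 0 & 0.063 & 0\\
\text{acceleration noise} & 4/5 & 0.205 & 0.200\\
\text{bounded} & 1 & 0.246 & 0.243\\
\text{speed noise} & 4/3 & 0.311 & 0.310
\end{array}
\]
With $10\%$ of collaborative drivers, the ring without fluctuations is stable for every order of the cars. In random order, however, $\kappa\approx0.25$. By Theorem \ref{th:size}, the tolerated acceleration noise then decays roughly like $n^{-1.4}$.

The gap between the rates is large when the stable drivers damp strongly, and it can be small otherwise. For the two populations simulated in \cite{HPX}, where $\tau_0\approx0.881$, the difference $\tau_{4/5}-\tau_0$ is about $10^{-3}$. The correction therefore matters most when one hopes to stabilize traffic with few vehicles.

\end{document}
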